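\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio={1:1}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\mathrm{grad}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Graph Laplacians in metric spaces]{A short proof of the convergence of graph Laplacians in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Manifold learning, graph Laplacian, metric space, mean value property.}

\begin{abstract}
Xu and Singer proved that the graph Laplacian built from a metric $d$ on a Riemannian manifold converges pointwise when $d$ is close enough to the geodesic distance. We give a short proof of their theorem. Their assumptions trap each small ball of $d$ between two geodesic balls of nearly equal radii, and this leads to an estimate for integrals over balls that holds at every radius. One integration over the radius then replaces the three approximation steps of the existing argument.
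\end{abstract}

\maketitle

\section{Introduction}

Let $\M$ be a manifold embedded in a metric space $(X,d)$, and let $x_1,\dots,x_n$ be independent samples from a probability distribution on $\M$. Laplacian eigenmaps \cite{BN03} and diffusion maps \cite{CL} learn about $\M$ by turning the distances $d(x_i,x_j)$ into a graph Laplacian. When does this operator approximate the Laplace--Beltrami operator of a Riemannian metric $g$ on $\M$? Belkin and Niyogi \cite{BN08} answered the question for submanifolds of Euclidean space. For a general metric, Xu and Singer \cite{XS} proved almost sure pointwise convergence under two assumptions that compare $d$ with the geodesic distance $d_g$.

\begin{assumption}\label{a:first}
For some $R\colon[0,\infty)\to[0,\infty]$ with $R(t)=o(t)$ as $t\to0^+$, we have
\[ |d(\gamma(0),\gamma(t))-t|\le R(t) \]
whenever $\gamma\colon[0,t]\to\M$ is a unit-speed geodesic with $d_g(\gamma(0),\gamma(t))=t$.
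\end{assumption}

\begin{assumption}\label{a:fourth}
For some $K,\eps_0>0$, we have $d_g^2(x,y)-d^2(x,y)\le Kd_g^4(x,y)$ whenever $d_g(x,y)<\eps_0$.
\end{assumption}

The work lies in finding the limit of the expected graph Laplacian, which is an integral against the kernel $e^{-d^2/(2\eps)}$. In \cite{XS}, as in \cite{BN08}, this takes three approximations, each with its own error term. The integral is cut off to a geodesic ball. The kernel and the rest of the integrand are then expanded in normal coordinates. Finally, the resulting Gaussian integral is extended to the whole tangent space.

We compare the \emph{balls} of $d$ and $d_g$ instead of their kernels. For example, on the unit circle with the chordal distance, a small ball of radius $r$ is an arc of half-length $2\arcsin(r/2)=r+O(r^3)$. The two assumptions give the same picture in any dimension $m$: the two balls of radius $r$ around $x$ differ only inside a shell of width $O(r^3)$. The integrals of $f(x)-f$ over them therefore differ by $O(r^{m+3})$, whereas the Laplacian of $f$ appears at order $r^{m+2}$. Moreover, an error bound of the form $Cr^{m+3}$ holds trivially for large $r$. Since the Gaussian kernel is an average of indicator functions of balls, we can integrate this one bound over all $r>0$. No cutoff, expansion of the kernel or Gaussian tail estimate is needed.

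Section \ref{sec:background} recalls the standard facts we use and identifies the ideas taken from earlier work. The proof of the convergence theorem, for both uniform and non-uniform sampling \cite[Theorems 3.1 and 3.2]{XS}, occupies the beginning of Section \ref{sec:conv} and Section \ref{subsec:balls}. The remainder is supplementary. Section \ref{subsec:diff} proves the differentiability criterion \cite[Theorem 3.3]{XS}, Section \ref{sec:examples} applies our estimate to other kernels, and Appendix \ref{app:nonasymp} recovers the non-asymptotic bound \cite[Proposition 3.2]{XS}.

\subsection{Notation and assumptions}
Throughout, $\M$ is a smooth manifold without boundary of dimension $m\ge1$, and we regard $d$ as a metric on $\M$ that generates its topology. Except in Section \ref{subsec:diff}, $g$ is a given $C^4$ Riemannian metric, with volume measure $dV_g$, injectivity radius $\inj(x)>0$ at $x$, and Laplacian $\Delta_g=-\Tr\mathrm{Hess}$. We do not assume that $\M$ is compact, complete or oriented, and finite volume is needed only to speak of the uniform distribution. For a fixed point $x$, we write
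\[ B_r:=\{y\in\M: d_g(x,y)<r\},\qquad B^d_r:=\{y\in\M: d(x,y)<r\}. \]
In \cite{XS} the inequality in Assumption \ref{a:fourth} is strict; we allow equality, which always occurs at $x=y$.

\section{Background}\label{sec:background}

\subsection{Manifold learning}
For $\eps>0$ and $f\colon\M\to\R$, the graph Laplacian of the sample is
\[ L^{(\eps,n)}f(x):=\sum_{j=1}^n k_\eps(x,x_j)\bigl(f(x)-f(x_j)\bigr),\qquad k_\eps(x,y):=e^{-d^2(x,y)/(2\eps)}. \]
Its fluctuations are controlled by Hoeffding's inequality \cite[Chapter 2]{BLM}: if $\bar Z$ is the average of $n$ independent copies of a random variable $Z$ with $|Z|\le M$, then for $u>0$,
\[ \mathbb{P}\bigl(|\bar Z-\E Z|>u\bigr)\le2e^{-nu^2/(2M^2)}. \]
In Section \ref{sec:examples} only, we use Bernstein's inequality \cite[Chapter 2]{BLM}, which bounds the same probability by $2\exp\bigl(-nu^2/(2\E Z^2+2Mu)\bigr)$.

\subsection{Riemannian geometry}\label{subsec:geometry}
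We need the basic properties of normal coordinates \cite[Chapters 5 and 6]{Lee}; see \cite{SS} for a discussion of finite regularity. Identify $T_x\M$ with $\R^m$ by an orthonormal basis. For $r\le\inj(x)$, the map $\exp_x$ is a $C^3$ diffeomorphism from $\{|v|<r\}$ onto $B_r$, and the radial geodesics in $B_r$ minimize length. In these coordinates $g_{ij}(v)=\delta_{ij}+O(|v|^2)$. Hence $dV_g=(1+O(|v|^2))\,dv$, the gradient at $x$ is the Euclidean gradient at $0$, and $\Delta_gf(x)=-\sum_i\partial_i^2f(0)$.

In Section \ref{subsec:diff} we also use that, for a $C^k$ metric with $k\ge2$, every tangent vector is the initial velocity of a geodesic, which is $C^{k+1}$ and minimizes length for a short time.

\subsection{Related work}
The proof in \cite{XS} adapts that of \cite{BN08}. Xu \cite{Xu} later treated smooth symmetric divergences on compact manifolds, with twice differentiable, exponentially decaying kernels, again along the lines of \cite{BN08,CL}. We keep two short steps of \cite{XS} and include their proofs: the concentration argument, and the subdivision of a geodesic that gives $d\le d_g$.

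The two other devices in our proof have been used for submanifolds of $\R^N$. Ting, Huang and Jordan \cite{THJ} write a compactly supported kernel as a superposition of indicator functions. Kileel et al.\ \cite[Section 4.2]{KMZS} do so for the Gaussian kernel and an arbitrary norm, after which they truncate the integral over radii and bound its tail. Minne and Tewodrose \cite[Proposition 3.6]{MT} compare averages over Euclidean and geodesic balls, using expansions of the two volumes in terms of curvature. Our contribution is to combine these devices under Assumptions \ref{a:first} and \ref{a:fourth}. An inclusion of balls takes the place of the volume expansions, and an estimate valid at all radii removes the truncation.

The use of symmetry in Section \ref{subsec:diff} is due to Xu \cite[Lemma 3.1]{Xu} and is related to Eguchi's theory of contrast functions \cite{Eguchi}. We claim no new idea in that section.

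\section{Pointwise convergence of the graph Laplacian}\label{sec:conv}

Fix $x\in\M$ and a bounded function $f\in C^3(\M)$. Let the samples be i.i.d.\ with law $\mu=P\,dV_g$, where $P\in C^2(\M)$. Define a signed measure on the Borel sets of $\M$ by
\[ \nu(E):=\int_E\bigl(f(x)-f(y)\bigr)\,d\mu(y),\qquad\text{so that}\quad|\nu(E)|\le2\|f\|_\infty. \]
The mean of $L^{(\eps,n)}f(x)/n$ and the normalizing constant are
\[ I_\eps:=\int_\M k_\eps(x,y)\,d\nu(y),\qquad c_\eps:=\frac12\int_{\R^m}v_1^2\,e^{-|v|^2/(2\eps)}\,dv=\frac{\eps(2\pi\eps)^{m/2}}{2}. \]

We first dispose of the randomness. Let $\eps_n=2n^{-1/(m+2+\alpha)}$ with $\alpha>0$, and fix $M>2\|f\|_\infty$. For every $u>0$, Hoeffding's inequality gives
\[ \mathbb{P}\left(\left|\frac{L^{(\eps_n,n)}f(x)}{nc_{\eps_n}}-\frac{I_{\eps_n}}{c_{\eps_n}}\right|>u\right)\le2\exp\left(-\frac{nc_{\eps_n}^2u^2}{2M^2}\right). \]
These bounds are summable, because $nc_{\eps_n}^2$ is a positive multiple of $n^{\alpha/(m+2+\alpha)}$. By the Borel--Cantelli lemma,
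\begin{equation}\label{eq:conc}
\frac{L^{(\eps_n,n)}f(x)}{nc_{\eps_n}}-\frac{I_{\eps_n}}{c_{\eps_n}}\to0\quad\text{almost surely}.
\end{equation}

\subsection{Convergence by comparison of balls}\label{subsec:balls}
The following statement contains Theorems 3.1 and 3.2 of \cite{XS}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:first} and \ref{a:fourth}, with $x$, $f$, $P$ and $\eps_n$ as above,
\[ \frac{2}{\eps_n(2\pi\eps_n)^{m/2}n}L^{(\eps_n,n)}f(x)\to\lambda:=P(x)\Delta_gf(x)-2g_x\bigl(\grad_gf(x),\grad_gP(x)\bigr) \]
almost surely. For the uniform distribution, the limit is $\Delta_gf(x)/\vol_g(\M)$.
\end{theorem}

The two assumptions enter only through the next lemma. Fix $r_0>0$ with
\begin{equation}\label{eq:r0}
r_0\le\min(\eps_0,\inj(x)),\qquad 2Kr_0^2\le1.
\end{equation}

\begin{lemma}\label{lem:sandwich}
Under Assumptions \ref{a:first} and \ref{a:fourth}, $B_r\subset B^d_r\cap B_{r_0}\subset B_{r+2Kr^3}$ for $0<r\le r_0$.
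\end{lemma}

\begin{proof}
Let $y\in B_{r_0}\setminus\{x\}$, and put $s=d(x,y)$ and $t=d_g(x,y)$. Cut the radial geodesic from $x$ to $y$ into $N$ equal pieces. The triangle inequality and Assumption \ref{a:first} give $s\le t+NR(t/N)$. Letting $N\to\infty$, we get $s\le t$ and hence the first inclusion.

Assumption \ref{a:fourth} gives $t^2\le s^2+Kt^4\le s^2+t^2/2$, so $t^2\le2s^2$. Substituting this back, we get $t^2\le s^2+4Ks^4\le(s+2Ks^3)^2$ and hence the second inclusion.
\end{proof}

The second lemma does not involve $d$. It says that the classical mean value expansion survives the addition of any part of a thin shell to the ball. Put
\[ q(r):=\frac12\int_{|v|<r}v_1^2\,dv=q(1)\,r^{m+2}. \]

\begin{lemma}\label{lem:mean}
There are $a,C>0$, depending only on $(\M,g)$, $x$, $f$ and $P$, such that
\[ |\nu(E)-\lambda q(r)|\le Cr^m(r^3+w) \]
whenever $0<r\le a$, $0\le w\le r$ and $E$ is a Borel set with $B_r\subset E\subset B_{r+w}$.
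\end{lemma}

\begin{proof}
Choose $a$ with $0<2a<\inj(x)$ and use normal coordinates on $|v|\le2a$. With $P$ and all derivatives evaluated at $0$, the Lebesgue density of $\nu$ is
\begin{align*}
&-\Bigl(\nabla f\cdot v+\tfrac12v^T(\nabla^2f)v+O(|v|^3)\Bigr)\Bigl(P+\nabla P\cdot v+O(|v|^2)\Bigr)\\
&\qquad=-P\,\nabla f\cdot v+\tfrac12v^TAv+O(|v|^3),
\end{align*}
where $A=-P\,\nabla^2f-2\nabla f(\nabla P)^T$ has trace $\lambda$. Over $\{|v|<r\}$, the monomials $v_i$ and $v_iv_j$ with $i\ne j$ integrate to $0$, and each $v_i^2$ integrates to $2q(r)$. Thus $\nu(B_r)=\lambda q(r)+O(r^{m+3})$. The rest of $E$ lies in the shell $r\le|v|<r+w$, which has Lebesgue measure $O(r^{m-1}w)$ and on which the density is $O(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $d$ generates the topology of $\M$, we have $B^d_r\subset B_{r_0}$ for small $r$. The two lemmas, with $E=B_r^d$ and $w=2Kr^3$, then give
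\begin{equation}\label{eq:key}
|\nu(B^d_r)-\lambda q(r)|\le Cr^{m+3}
\end{equation}
for some $C$ and all small $r$. The left side never exceeds $2\|f\|_\infty+|\lambda|q(1)r^{m+2}$, so after enlarging $C$, the estimate \eqref{eq:key} holds for \emph{all} $r>0$.

Let $p_\eps(r):=(r/\eps)e^{-r^2/(2\eps)}$, so that $e^{-s^2/(2\eps)}=\int_s^\infty p_\eps(r)\,dr$. Fubini's theorem, on $\M$ and on $\R^m$, gives
\begin{equation}\label{eq:fubini}
I_\eps=\int_0^\infty\nu(B^d_r)\,p_\eps(r)\,dr,\qquad c_\eps=\int_0^\infty q(r)\,p_\eps(r)\,dr.
\end{equation}
Integrating \eqref{eq:key} and rescaling $r$ by $\sqrt\eps$, we obtain
\[ |I_\eps-\lambda c_\eps|\le C\int_0^\infty r^{m+3}p_\eps(r)\,dr=C\eps^{(m+3)/2}\int_0^\infty r^{m+3}p_1(r)\,dr. \]
Hence $I_\eps/c_\eps=\lambda+O(\sqrt\eps)$, and \eqref{eq:conc} finishes the proof.
\end{proof}

The rate $O(\sqrt\eps)$ is that of \cite[Proposition 3.1]{XS}. The same lemmas also show how the bias depends on $d$.

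\begin{proposition}\label{prop:nonasymp}
Let Assumptions \ref{a:first} and \ref{a:fourth} hold, let $r_0$ satisfy \eqref{eq:r0}, and put $\beta:=\inf\{d(x,y):y\notin B_{r_0}\}$. For all $\eps>0$,
\begin{align*}
|I_\eps-\lambda c_\eps|\le{}&2\|f\|_\infty\,\mu(\M\setminus B_{r_0})\,e^{-\beta^2/(2\eps)}+C\max(1,K)\,\eps^{(m+3)/2}\\
&+\frac{|\lambda|}{2}\int_{|v|\ge r_0}v_1^2\,e^{-|v|^2/(2\eps)}\,dv,
\end{align*}
where $C$ depends only on $(\M,g)$, $x$, $f$ and $P$.
\end{proposition}

For the uniform distribution, multiplying by $\vol_g(\M)(2\pi\eps)^{-m/2}$ turns these three terms into the terms $R_1$, $R_2$ and $|R_3|$ of \cite[Proposition 3.2]{XS}. The proof is in Appendix \ref{app:nonasymp}.

\subsection{The assumptions when $d^2$ is differentiable}\label{subsec:diff}
Suppose now that no Riemannian metric is given. If $d^2$ is $C^2$ near the diagonal of $\M\times\M$, then $d^2(\cdot,x)$ has a minimum at $x$, so
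\begin{equation}\label{eq:hess}
g_x:=\tfrac12\mathrm{Hess}_x\bigl(d^2(\cdot,x)\bigr)
\end{equation}
can be computed in any chart. By Taylor's theorem, every $C^1$ curve $\gamma$ satisfies
\begin{equation}\label{eq:speed}
d^2(\gamma(s),\gamma(t))=g\bigl(\gamma'(s),\gamma'(s)\bigr)(t-s)^2+o\bigl((t-s)^2\bigr)\quad\text{as }t\to s.
\end{equation}
For completeness we prove the second main result of Xu and Singer \cite[Theorem 3.3]{XS}, using the symmetry of $d$ as in \cite{Xu}.

\begin{theorem}\label{thm:diff}
Let $d^2$ be $C^5$ near the diagonal, and let \eqref{eq:hess} be positive definite at every point. For unit vectors $v\in T_x\M$, put $h_{(x,v)}(t):=d^2(x,\exp_x(tv))$. Assume that for some $\kappa,\rho>0$:
\begin{enumerate}
\item any $x,y$ with $d_g(x,y)<\rho$ are joined by a minimizing geodesic segment $\gamma$ such that $d^2$ is $C^4$ near $\operatorname{Im}\gamma\times\operatorname{Im}\gamma$;
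\item $|h^{(4)}_{(x,v)}(t)|<\kappa$ for all unit vectors $v$ and all $|t|<\rho$ at which this derivative is defined.
\end{enumerate}
Then Assumptions \ref{a:first} and \ref{a:fourth} hold, the latter with $K=\kappa/24$, $\eps_0=\rho$ and strict inequality for $x\ne y$. No other $C^2$ Riemannian metric satisfies them.
\end{theorem}

\begin{proof}
The metric $g$ is $C^3$, so its geodesics are $C^4$. For a unit vector $v$, let $\gamma(t)=\exp_x(tv)$ and $H(s,t)=d^2(\gamma(s),\gamma(t))$. Then $H$ is $C^4$ near $(0,0)$. By \eqref{eq:speed}, its Taylor expansion in the second variable is
\[ H(s,t)=(t-s)^2+b(s)(t-s)^3+O(|t-s|^4), \]
uniformly near $(0,0)$, where $b(s)=\frac16\partial_2^3H(s,s)$ is continuous. The identity $H(0,t)=H(t,0)$ gives $b(0)+b(t)=O(|t|)$, so $h'''_{(x,v)}(0)=6b(0)=0$.

If $0<t=d_g(x,y)<\rho$, Taylor's theorem along the segment in (1), together with (2), now gives
\[ |d^2(x,y)-t^2|<\kappa t^4/24. \]
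This proves Assumption \ref{a:fourth}. Dividing by $d(x,y)+t\ge t$ proves Assumption \ref{a:first}, with $R(t)=\kappa t^3/24$ for $t<\rho$ and $R(t)=\infty$ otherwise.

Finally, let a $C^2$ metric $\widetilde g$ satisfy Assumption \ref{a:first}. Any $\widetilde g$-unit vector $v$ is the initial velocity of a short minimizing $\widetilde g$-geodesic $\gamma$, along which $d(\gamma(0),\gamma(t))/t\to1$ as $t\to0^+$. By \eqref{eq:speed}, $g(v,v)=1$. Hence $\widetilde g=g$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Other kernels}
The estimate \eqref{eq:key} does not mention the kernel, so it also covers the Laplace kernel, whose study was left open in \cite[Remark 4.3]{XS}, and the indicator kernel. For submanifolds of $\R^N$, results of the following kind appear in \cite{THJ,GNT}, and the use of Bernstein's inequality is standard \cite{THJ}.

\begin{proposition}\label{prop:kernels}
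In the setting of Theorem \ref{thm:main}, let $\eta\colon[0,\infty)\to[0,\infty)$ be nonincreasing and right-continuous, with $\sigma:=\frac12\int_{\R^m}v_1^2\,\eta(|v|)\,dv\in(0,\infty)$. If $\delta_n\to0^+$ and $n\delta_n^{m+2}/\log n\to\infty$, then almost surely
\[ \frac{1}{\sigma n\delta_n^{m+2}}\sum_{j=1}^n\eta\left(\frac{d(x,x_j)}{\delta_n}\right)\bigl(f(x)-f(x_j)\bigr)\to\lambda. \]
\end{proposition}

\begin{proof}
Since $\eta$ tends to $0$ at infinity, $\eta(s)=\tau((s,\infty))$ for a finite measure $\tau$ on $(0,\infty)$, and $\sigma=\int q\,d\tau$. The ratio $\nu(B^d_r)/q(r)$ tends to $\lambda$ as $r\to0$ by \eqref{eq:key}, and it is therefore bounded on $(0,\infty)$, because $\nu$ is bounded. With $Z_\delta:=\eta(d(x,x_1)/\delta)(f(x)-f(x_1))$, Fubini's theorem and dominated convergence give
\[ \frac{\E Z_\delta}{\delta^{m+2}}=\int\frac{\nu(B^d_{\delta r})}{q(\delta r)}\,q(r)\,d\tau(r)\to\lambda\sigma\quad\text{as }\delta\to0. \]
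Applying this to $(f-f(x))^2$ in place of $f$, and using $\eta^2\le\eta(0)\eta$, we get $\E Z_\delta^2=O(\delta^{m+2})$. By Bernstein's inequality, for each $u>0$ there is $c>0$ such that the normalized sum differs from its mean by more than $u$ with probability at most $2\exp(-cn\delta_n^{m+2})$. These bounds are summable, so the Borel--Cantelli lemma applies.
\end{proof}

\subsection{The rotating ball}
As in \cite[Section 5]{XS}, let $\M$ be the unit circle with uniform sampling, fix $r\in(0,1]$, and let $\iota(\theta)$ be $1/(4r)$ times the indicator function of the disc of radius $r$ centered at $(\cos\theta,\sin\theta)$. For small $t=d_g(\theta,\varphi)$, computing the area of the symmetric difference of the two discs gives
\[ d(\theta,\varphi):=\|\iota(\theta)-\iota(\varphi)\|_{L^1}=\int_0^{2\sin(t/2)}\sqrt{1-\frac{u^2}{4r^2}}\,du=t+O(t^3), \]
so $d$ satisfies both assumptions. The rescaled $L^2$ distance $\sqrt{4r}\,\|\iota(\theta)-\iota(\varphi)\|_{L^2}$ equals $\sqrt d$. As Xu and Singer observe, its Gaussian kernel is the Laplace kernel $e^{-d/(2\eps)}$, and in their experiments the resulting graph Laplacian $\widetilde L^{(\eps_n,n)}f$, scaled as in Theorem \ref{thm:main}, does not approach $\Delta_gf$.

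Apply Proposition \ref{prop:kernels} with $\eta(s)=e^{-s}$ and $\delta_n=2\eps_n$, where $\eps_n=2n^{-1/(3+\alpha)}$. Then $\sigma=2$ and $n\delta_n^3=64n^{\alpha/(3+\alpha)}$, so
\[ \frac{\pi}{8n\eps_n^3}\,\widetilde L^{(\eps_n,n)}f(\theta)\to\Delta_gf(\theta)\quad\text{almost surely}. \]
Thus the scaling of Theorem \ref{thm:main}, which is of order $1/(n\eps_n^{3/2})$, sends this operator to $0$, and a change of scaling restores convergence at the same bandwidth.

\section{Conclusion}
The pointwise convergence of graph Laplacians in a metric space follows from a single estimate, \eqref{eq:key}, on integrals over balls. The metric enters this estimate through an inclusion of balls, and the kernel enters afterwards as a weight on the radii. The argument concerns one point and one function at a time, and we have not addressed spectral convergence.

\appendix
\section{Proof of Proposition \ref{prop:nonasymp}}\label{app:nonasymp}

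\begin{proof}
Constants here depend only on $(\M,g)$, $x$, $f$ and $P$. We claim that for all $r>0$,
\[ \bigl|\nu(B^d_r\cap B_{r_0})-\lambda q(\min(r,r_0))\bigr|\le C\max(1,K)\,r^{m+3}. \]
Let $a$ be as in Lemma \ref{lem:mean}. If $r\le\min(a,r_0)$, apply Lemmas \ref{lem:sandwich} and \ref{lem:mean} with $w=2Kr^3\le r$. If $r_0<r\le a$, then $B^d_r\cap B_{r_0}=B_{r_0}$ by Lemma \ref{lem:sandwich}, and we apply Lemma \ref{lem:mean} at radius $r_0$ with $w=0$. If $r>a$, the left side is at most $2\|f\|_\infty+|\lambda|q(1)r^{m+2}\le Cr^{m+3}$.

Integrating the claim against $p_\eps$, as in \eqref{eq:fubini}, gives
\[ \left|\int_{B_{r_0}}k_\eps(x,y)\,d\nu(y)-\frac\lambda2\int_{|v|<r_0}v_1^2\,e^{-|v|^2/(2\eps)}\,dv\right|\le C\max(1,K)\,\eps^{(m+3)/2}. \]
The omitted parts of $I_\eps$ and $\lambda c_\eps$ are bounded by the first and third terms in the proposition, respectively.
\end{proof}

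\end{document}
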